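\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Certification without Knowing the Cost of Polish:\\ A Look-Through Condition for Nonlinear Review Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A journal that rewards presentation too strongly diverts authors from substance. Bichler and Gopal (2026) locate the critical weight for quadratic costs, smooth rules and interior effort, and show that it falls as presentation becomes cheaper. We extend their theorem to regular convex costs with competing tasks and to rules that need only be non-decreasing in substance, and we eliminate the cost of presentation from the condition. First, when the cost is known and effort without the journal is interior, two secant slopes are the exact thresholds for guaranteed gain and guaranteed loss. For quadratic costs both equal the earlier threshold. Second, suppose the journal knows the market rewards to the two tasks, a bound on how much substance a unit of presentation displaces, and that scaling up a paper does not make presentation relatively cheaper. A rule that favours presentation no more than one explicit index then never lowers the net output of an author whose net output is positive without the journal, whatever her costs and the value of endorsement. The index is Cobb--Douglas on papers with non-negative net output. On those papers the condition is also necessary for upper semicontinuous rules, so it is an exact characterisation when output means substance alone. For quadratic authors at the displacement bound, the index has precisely the Bichler--Gopal weight at their effort without the journal, simultaneously for all costs of presentation at which that effort is interior with positive net output. Third, a shift of the index preserves the guarantee under bounded review noise, and we bound the loss for quadratic authors when noise is unbounded.

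\medskip
\noindent\textbf{Keywords:} peer review; certification; generative AI; multitask incentives; robust evaluation rules
\end{abstract}

\section{Introduction}

Reviewers respond to how a paper is written as well as to what it establishes \citep{feld2024}. Authors know this and divide their time accordingly. Generative AI changes the terms of that division quickly, unevenly across authors, and out of the editor's sight. A review rule must therefore be chosen without knowing what polish costs the people who will respond to it.

\citet{bichler2026} compare a journal with a platform that validates papers but does not endorse them. Authors choose substance $x$ and presentation $y$ at cost $(\chi x^2+2\rho xy+\kappa y^2)/(2\theta)$, and net output is $x-\lambda y$. Their first theorem shows that, at interior optima of a smooth rule that rewards substance at the margin, the journal raises net output exactly when its relative weight on presentation is below
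\begin{equation}\label{eq:L}
L=\frac{\kappa+\lambda\rho}{\rho+\lambda\chi}.
\end{equation}
They call this the look-through condition. Because $L$ falls with the cost of presentation $\kappa$, a weight that does no harm today may do harm after the next improvement in writing tools.

Two obstacles stand between this result and an editor. The threshold depends on $\kappa$, which she does not observe. It also depends on the quadratic form: Section~\ref{sec:known} gives a convex cost for which a weight below the local analogue of $L$ reduces substance. We show that one device removes both obstacles. An author for whom polish is cheap uses a lot of it, so the paper itself reveals how much weight its presentation can bear. A nonlinear rule can use this information, and a linear rule cannot.

\paragraph{Model and results.} We keep the two tasks, the platform benchmark and the output measure of \citet{bichler2026}. Costs are smooth and strictly convex, with competing tasks (Assumption~\ref{ass:regular}). Rules are non-decreasing in substance but may be discontinuous and need not depend on a single index. Effort at the journal may lie at a corner. The argument runs through three theorems, of which the second is the main one.
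\begin{enumerate}
\item \emph{When costs are known} (Theorem~\ref{thm:known}). For an author with interior platform effort there are thresholds $L_-\le L_+$. Every rule with weight at most $t$ weakly raises her output if and only if $t\le L_-$. Every rule with weight at least $t$ weakly lowers it if and only if $t\ge L_+$. Quadratic costs give $L_-=L_+=L$.
\item \emph{When costs are unknown} (Theorem~\ref{thm:main}). Let $\beta$ be the market's reward to presentation relative to substance. Suppose a unit of presentation displaces at most $\nu<\beta$ units of substance, and scaling up a paper does not make presentation relatively cheaper (Assumption~\ref{ass:class}). Consider authors with positive net output on the platform. None of them is induced to produce less if the weight on presentation at each paper $(x,y)$ is at most
\[
\Lambda(x,y)=\beta+\frac{\beta-\nu}{\lambda+\nu}\cdot\frac{(x-\lambda y)^+}{y}.
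\]
An upper semicontinuous rule that violates this bound on papers with non-negative net output lowers the output of some quadratic author. For $\lambda=0$ this characterises all upper semicontinuous rules that never reduce substance. The extreme such rules rank papers by $(x+\nu y)^{\nu/\beta}y^{1-\nu/\beta}$.
\item \emph{When reviewers read with noise} (Theorem~\ref{thm:noise}). Under bounded noise, the guarantee survives if the rule is applied to a pessimistic reading of the signals. For smooth monotone scores with arbitrary cutoffs or grading scales, robustness to all noise distributions forces the weight down to $\beta$. For quadratic authors with interior platform effort, the loss under unbounded noise is at most proportional to the square root of a tail probability.
\end{enumerate}
Theorem~\ref{thm:known} contains the single-index threshold of \citet{bichler2026} as its quadratic case. Theorem~\ref{thm:main} changes the lesson drawn from it. The function $\Lambda$ involves neither $\kappa$ nor $\theta$, yet it equals $L$ at the interior platform effort of every quadratic author who has $\rho/\chi=\nu$ and positive net output. One fixed rule thus follows the moving threshold without recalibration. We also obtain a sharp test for the sign of the journal's effect from observed effort and marginal rewards (Proposition~\ref{prop:test}).

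\paragraph{Scope.} The results concern the effort of authors who submit genuine work. They do not identify an optimal editorial policy, and they leave junk submissions and delay aside. When $\lambda>0$, the guarantee for unknown costs does not cover authors whose platform output is non-positive, and our condition is sufficient but not necessary on papers with negative net output. Neither part of Assumption~\ref{ass:class} can be dropped without lowering the bound (Proposition~\ref{prop:drop}).

Section~\ref{sec:model} sets out the model. Section~\ref{sec:known} treats known costs, Section~\ref{sec:unknown} unknown costs and Section~\ref{sec:noise} noisy review. Sections~\ref{sec:empirics} and~\ref{sec:design} turn to measurement and design. Proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:ext} examines the assumptions and allows several kinds of presentation.

\paragraph{Related literature.} Our model and question come from \citet{bichler2026}, who build on the two dimensions of quality in \citet{ellison2002} and the multitask problem of \citet{holmstrom1991}. A threshold for a linear index under quadratic costs is a condition on the alignment of a performance measure with the principal's objective, a theme of \citet{feltham1994} and \citet{baker2002}. \citet{kleinberg2020} show that linear rules suffice to direct the effort of one known agent, and the converse parts of Theorem~\ref{thm:known} use a supporting hyperplane in a similar way. \citet{alon2020} extend their problem to several agents and compare linear with general monotone rules.

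The idea that departing from a fixed linear score can limit gaming has precedents. \citet{ederer2018} study opaque schemes when the agent privately knows which task is cheaper. \citet{lam2026} shows that capping manipulable evidence minimises prediction error when some agents manipulate for free, whereas \citet{frankel2022} and \citet{ball2025} study linear scores. \citet{hakobyan2026} analyses polishing as a rat race that leaves quality unchanged. Our criterion is different: we ask which rules lower no author's output, and we derive the boundary of that set in closed form.

Requiring a guarantee over a class of technologies follows robust contracting \citep{carroll2015}. Behaviour under a known scheme also disciplines that class in \citet{antic2022}, and homogeneous costs are exploited for linear multitask contracts by \citet{zuo2026}. Our necessity proof uses the standard device of touching a semicontinuous function with a smooth one \citep{clarke1998}; we give that step in full.

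\section{Model}\label{sec:model}

\subsection{Platform, journal and output}

An author chooses $z=(x,y)\in\mathbb R_+^2$. On the platform her payoff is
\[
U(z)=Ax+By-C(z),\qquad A,B>0,\qquad \beta:=B/A .
\]
The journal offers the same validation and adds an endorsement, so her payoff there is $U(z)+V\Pi(z)$. The \emph{stake} $V>0$ is the value of endorsement after any discount for credibility. A \emph{rule} is a function $\Pi:\mathbb R_+^2\to[0,1]$ that is non-decreasing in $x$. It gives the probability of endorsement after averaging over review noise. The author takes the rule and the stake as given, including any cutoff set by a quota. A \emph{best response} is a global maximiser of $U+V\Pi$.

Net output is $Q(z)=x-\lambda y$ with $\lambda\ge0$. Write $z^P=(x^P,y^P)$ for the maximiser of $U$ and $Q^P=Q(z^P)$. An author is \emph{productive} if $Q^P>0$. For $\lambda=0$ this says only that she does some substantive work on the platform.

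For $t\ge0$, a rule has \emph{weight at most $t$} if
\[
\Pi(x+th,\,y-h)\ge\Pi(x,y)\qquad\text{whenever }0<h\le y,
\]
and \emph{weight at least $t$} if the reverse inequality holds. Any non-decreasing function of $x+ty$ has both properties. A rule that penalises presentation has weight at most $0$.

\subsection{Authors and costs}

\begin{assumption}[Regular costs]\label{ass:regular}
$C$ is strictly convex and continuously differentiable on $\mathbb R_+^2$, and $C(z)/|z|\to\infty$ as $|z|\to\infty$. In the open quadrant it is twice continuously differentiable with positive definite Hessian, and $C_x>0$, $C_{xy}\ge0$ and $C_{xy}+\lambda C_{xx}>0$.
\end{assumption}

We maintain Assumption~\ref{ass:regular} throughout. It makes $z^P$ unique and ensures that an upper semicontinuous rule has a best response. A \emph{quadratic author} has the cost
\begin{equation}\label{eq:quad}
C(z)=\frac{\chi x^2+2\rho xy+\kappa y^2}{2\theta},\qquad \theta,\chi>0,\quad \rho\ge0,\quad D:=\chi\kappa-\rho^2>0,
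\end{equation}
with $\rho+\lambda\chi>0$. This leaves out only the case $\rho=\lambda=0$, in which presentation has no bearing on output.

The next assumption describes what the journal knows when it does not know $C$. Fix $\nu\in(0,\beta)$.

\begin{assumption}[What the journal knows]\label{ass:class}
In the open quadrant:
\begin{enumerate}[label=(\roman*)]
\item \emph{Bounded displacement.} $C_{xy}\le\nu\,C_{xx}$.
\item \emph{No scale advantage for presentation.} $C_y/C_x$ is non-decreasing along rays from the origin.
\end{enumerate}
\end{assumption}

At a fixed reward to substance, an extra unit of presentation reduces substance by $C_{xy}/C_{xx}$, so part~(i) bounds crowding out. Part~(ii) holds for every homothetic cost. The class contains all quadratic authors with $\rho/\chi\le\nu$, whatever their $\theta$ and $\kappa$. Interior platform effort already requires $\rho/\chi<\beta$. The class also contains $c_0(x+\nu'y)^{a}+c_1y^{b}$ for all $c_0,c_1>0$, $0<\nu'\le\nu$ and $1<a\le b$.

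\section{Effort allocation under known costs}\label{sec:known}

Let $g(z)=(g_x,g_y):=\nabla C(z)-(A,B)$ be the excess of marginal cost over the platform's reward. At an interior best response to a differentiable rule, $g=V\nabla\Pi$. The papers with the platform's output and at least its presentation form the half-line
\[
\zeta(h):=(Q^P+\lambda h,\,h),\qquad h\ge y^P .
\]
The first lemma reduces comparisons of output to comparisons along this line.

\begin{lemma}[Reduction to the constant-output line]\label{lem:line}
Suppose $x^P>0$.
\begin{enumerate}[label=(\alph*)]
\item Every best response $z$ satisfies $g_x(z)\ge0$.
\item If $z\ne z^P$, $g_x(z)\ge0$ and $Q(z)\le Q^P$, then $y>y^P$, and there is $h\in[y^P,y]$ with
\[
g_x(z)=g_x(\zeta(h)),\qquad g_y(z)\ge g_y(\zeta(h)).
\]
The last inequality is strict unless $z=\zeta(h)$.
\end{enumerate}
\end{lemma}

When $z^P$ is interior, both components of $g(\zeta(h))$ vanish at $h=y^P$ and increase strictly in $h$. Define
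\[
\ell(h):=\frac{g_y(\zeta(h))}{g_x(\zeta(h))},\qquad L_-:=\inf_{h>y^P}\ell(h),\qquad L_+:=\sup_{h>y^P}\ell(h).
\]

\begin{theorem}[Exact thresholds for a known cost]\label{thm:known}
Let Assumption~\ref{ass:regular} hold, let $z^P$ be interior and let $t\ge0$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Guaranteed gain.} $Q(z)\ge Q^P$ for every rule of weight at most $t$, every stake and every best response $z$ if and only if $t\le L_-$. If $t<L_-$, the gain is strict whenever $z\ne z^P$.
\item \emph{Guaranteed loss.} $Q(z)\le Q^P$ for every rule of weight at least $t$, every stake and every best response $z$ if and only if $t\ge L_+$. If $t>L_+$, the loss is strict whenever $z\ne z^P$.
\item \emph{Quadratic costs.} Under~\eqref{eq:quad}, $L_-=L_+=L$.
\end{enumerate}
The ``only if'' statements remain true when attention is restricted to cutoff rules on $x+ty$.
\end{theorem}

Part~(c) shows that the threshold of \citet{bichler2026} needs neither a smooth rule nor interior effort at the journal. It does need the quadratic form. Take $\lambda=0$, $A=1$, $B=2$ and $C=\frac13(x+y)^{3/2}+\frac23y^{3/2}$. Then $z^P=(3,1)$ and
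\[
\ell(h)=1+2\,\frac{\sqrt{h+3}+2}{\sqrt h+1},
\]
which decreases from $L_+=5$ to $L_-=3$. Inserting the Hessian at $z^P$ into~\eqref{eq:L} gives $5$. The weight $t=4$ passes that local test, yet some cutoff on $x+4y$ reduces substance.

\section{Cheap generation and unknown costs}\label{sec:unknown}

\subsection{What a paper reveals}

For a quadratic author with interior platform effort, the first-order conditions give $(x^P,y^P)=\theta(\kappa A-\rho B,\ \chi B-\rho A)/D$. Eliminating $\kappa$ from~\eqref{eq:L} yields
\begin{equation}\label{eq:reveal}
L=\beta+\frac{\beta-\rho/\chi}{\lambda+\rho/\chi}\cdot\frac{Q^P}{y^P}.
\end{equation}
The threshold can thus be read from the ratio of output to presentation. This suggests defining, for $x\in\mathbb R$ and $y>0$,
\begin{equation}\label{eq:Lambda}
\alpha:=\frac{\beta-\nu}{\lambda+\nu},\qquad
N(z):=1+\frac{Q(z)^+}{(\lambda+\nu)\,y},\qquad
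\Lambda(z):=\beta+\alpha\,\frac{Q(z)^+}{y}=\nu+(\beta-\nu)N(z).
\end{equation}
The identity~\eqref{eq:reveal} refers to one functional form and to effort on the platform, which the journal never sees. The following inequality holds for the whole class and is evaluated at the submitted paper.

\begin{lemma}[The marginal cost of a worse paper]\label{lem:key}
Let a productive author satisfy Assumptions~\ref{ass:regular} and~\ref{ass:class}. If $z\ne z^P$, $g_x(z)\ge0$ and $Q(z)\le Q^P$, then $y>0$ and
\begin{equation}\label{eq:key}
1+\frac{g_y-\nu g_x}{B-\nu A}>\Bigl(1+\frac{g_x}{A}\Bigr)^{N(z)}.
\end{equation}
In particular, $g_y>\Lambda(z)\,g_x$.
\end{lemma}

An author who fails to improve on her platform output is therefore paying heavily for presentation at the margin. She would gladly give up a unit of it and supply $\Lambda(z)$ more units of substance. A rule that does not punish this exchange cannot have led her there.

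\subsection{The robust look-through condition}

The curves along which the exchange takes place are the level sets of an index. With $\omega:=(\lambda+\nu)/(\lambda+\beta)\in(0,1)$, put
\begin{equation}\label{eq:index}
I(x,y):=
\begin{cases}
\Bigl(\dfrac{x+\nu y}{\lambda+\nu}\Bigr)^{\omega}\,y^{1-\omega} & \text{if } x\ge\lambda y,\\[2.5ex]
\dfrac{x+\beta y}{\lambda+\beta} & \text{if } x\le\lambda y .
\end{cases}
\end{equation}
On $\mathbb R\times(0,\infty)$ the index is continuously differentiable, with $I_x>0$ and $I_y/I_x=\Lambda$. Each level set is the graph of a function $x=X(i,y)$ with $\partial X/\partial y=-\Lambda$. Along it, output rises strictly as presentation falls.

The \emph{robust look-through condition} asks that, of two papers with the same index, the less polished be at least as likely to be endorsed:
\begin{equation*}\tag{R}\label{eq:R}
\Pi(z')\ge\Pi(z)\qquad\text{whenever } I(z')=I(z)\text{ and }0<y'<y .
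\end{equation*}
For a continuously differentiable rule this is $\Pi_y\le\Lambda\,\Pi_x$. Call a rule \emph{safe} if $Q(z)\ge Q^P$ for every productive author satisfying Assumptions~\ref{ass:regular} and~\ref{ass:class}, every stake and every best response $z$.

\begin{theorem}[Which rules reward substance at every cost of polish]\label{thm:main}
Fix $A,B>0$, $\lambda\ge0$ and $0<\nu<\beta$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Sufficiency.} Every rule satisfying~\eqref{eq:R} is safe. Under such a rule, a productive author satisfying Assumptions~\ref{ass:regular} and~\ref{ass:class} has $Q(z)>Q^P$ at every best response $z\ne z^P$.
\item \emph{Necessity.} Suppose an upper semicontinuous rule violates~\eqref{eq:R} at a pair with $Q(z)\ge0$. Then for every sufficiently small stake there is a productive quadratic author, with $\rho/\chi=\nu$ and interior platform effort, whose unique best response has output below $Q^P$.
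\item \emph{Characterisation.} If $\lambda=0$, an upper semicontinuous rule is safe if and only if it satisfies~\eqref{eq:R}. If $\lambda>0$, the same equivalence holds among upper semicontinuous rules that satisfy~\eqref{eq:R} on $\{Q\le0\}$, in particular among those that reject papers with negative net output.
\item \emph{The quadratic threshold is attained.} Every productive quadratic author with $\rho/\chi=\nu$ and interior platform effort has $\Lambda(z^P)=L$.
\end{enumerate}
\end{theorem}

Every non-decreasing function of $I$ satisfies~\eqref{eq:R}, including a cutoff or a quota. So do mixtures, maxima and minima of rules that satisfy it. A panel may therefore combine reviewers who apply different standards, provided each respects the bound.

Parts~(a) and~(b) together say that the quadratic authors are the hardest case: on papers with non-negative output, protecting all of them at small stakes imposes exactly the restriction that protects the entire class at all stakes. The qualification in part~(c) is needed. When $\lambda>0$, a rule that endorses every paper with $Q\ge0$ is safe whatever it does elsewhere, because productive authors stay at $z^P$.

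Part~(d) measures what curvature achieves. A continuous, strictly increasing function of $x+ty$ is safe if and only if $t\le\beta$, since $\Lambda\ge\beta$ and $\Lambda$ approaches $\beta$ as $Q/y\downarrow0$. The index $I$ instead applies, at each such author's platform effort, the largest weight that an editor who knew her $\kappa$ could have allowed. In the threshold-crossing example of \citet[Section~4.3]{bichler2026}, $\beta=0.1$, $\rho/\chi=0.01$ and $\lambda=0$, so
\[
I\propto(x+0.01\,y)^{0.1}\,y^{0.9}.
\]
Its weight at platform effort is $0.5$ when $\kappa=0.005$ and $0.4$ when $\kappa=0.004$. The largest safe linear weight is $0.1$.

\begin{remark}[Other cost reductions and equilibrium]
Suppose execution also becomes cheaper, so that $\chi$ falls toward a floor $\underline\chi$, while $\rho$ stays fixed or falls. If $0<\rho/\underline\chi<\beta$ initially, the single choice $\nu=\rho/\underline\chi$ covers the whole path for every author who remains productive. Because~\eqref{eq:R} does not involve $V$, the guarantee also holds in any equilibrium that determines credibility, a cutoff on $I$ and participation, provided both venues offer the slopes $(A,B)$. Each productive author then produces at least $Q^P$, whichever venue she chooses.
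\end{remark}

\subsection{When is a rational weight harmless?}

Let reviewers observe $x+\varepsilon$ and $y+u$, and put $r:=\operatorname{Var}(\varepsilon)/\operatorname{Var}(u)>0$. In a pool of quadratic authors who differ only in $\theta$, an affine rule adds $S(x+ty)$ to the payoff, with $S>0$. \citet[Theorem~2(a)]{bichler2026} show that an interior weight that is self-consistent under best linear prediction solves $t=r\,y/x$ at the resulting effort. We use this equation as the definition of self-consistency. Whether such a weight is harmless can often be decided without knowing $\kappa$ or $S$.

\begin{corollary}[A cost-free bound on rational weights]\label{cor:rational}
Let $\lambda=0$, let authors be productive and quadratic with $\rho/\chi=\nu$, and put
\[
\bar t:=\tfrac12\bigl(\beta+\sqrt{\beta^2+4\alpha r}\bigr).
\]
Every interior self-consistent weight $t\le\bar t$ strictly raises substance. Every $t>\bar t$ is, for some $\kappa$ and $S$, an interior self-consistent weight that lowers substance.
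\end{corollary}

In the example above, $r=0.01$ gives $\bar t\approx0.354$. This separates the beneficial weight $0.2761$ from the harmful weight $0.4584$ computed by \citet{bichler2026}.

\section{Noisy review}\label{sec:noise}

Theorem~\ref{thm:main} restricts the expected endorsement probability. Reviewers act on signals $s=x+\varepsilon$ and $\tilde y=y+u$, where the law of $(\varepsilon,u)$ does not depend on effort. Noise leaves the weight of a linear index unchanged. With a curved index, a favourable reading of substance raises the weight on presentation, so a margin is needed.

Let $F:\mathbb R\times[0,\infty)\to[0,1]$ be Borel and non-decreasing in its first argument, and let it satisfy~\eqref{eq:R}. Any non-decreasing function of $I$ will do. Set $F=0$ when the second argument is negative. For margins $\bar\varepsilon,\bar u\ge0$, the \emph{shifted rule} is
\[
\Pi(z)=\mathbb E\,F(s-\bar\varepsilon,\ \tilde y+\bar u).
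\]
A \emph{score} is a continuously differentiable function $m(s,\tilde y)$ on $\mathbb R^2$ with $m_s>0$ and $m_{\tilde y}\ge0$. A rule \emph{based on} $m$ is $\Pi(z)=\mathbb E\,\phi(m(s,\tilde y))$ for a non-decreasing $\phi:\mathbb R\to[0,1]$.

\begin{theorem}[Looking through polish with noisy signals]\label{thm:noise}
Fix $A,B,\lambda,\nu$ as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item \emph{Bounded noise.} If $\varepsilon\le\bar\varepsilon$ and $u\ge-\bar u$ almost surely, the shifted rule satisfies~\eqref{eq:R} and is safe.
\item \emph{The margin is needed.} Let $y>0$, $Q(z)>0$ and $e,f\ne0$. Suppose a score has $m_{\tilde y}/m_s>\Lambda(z)$ at the signal $z+(e,f)$. Then some rule based on $m$ is unsafe under independent, mean-zero, two-point noises with $\max|\varepsilon|=|e|$ and $\max|u|=|f|$.
\item \emph{Unrestricted noise.} All rules based on a score $m$ are safe under all noise distributions if and only if $m_{\tilde y}\le\beta\,m_s$ everywhere.
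\item \emph{Tail bound.} For any noise distribution, let $\eta:=\Pr(\varepsilon>\bar\varepsilon\text{ or }u<-\bar u)$. For a productive quadratic author with $\rho/\chi\le\nu$ and interior platform effort, every best response $z$ to the shifted rule satisfies
\[
Q^P-Q(z)\le\sqrt{2\theta V\eta\,\frac{\kappa+2\lambda\rho+\lambda^2\chi}{D}} .
\]
\end{enumerate}
\end{theorem}

Taking $(e,f)=(\bar\varepsilon,-\bar u)$ in part~(b) shows that, for positive margins, no score can use a larger weight than the shifted index where the shifted output is positive. Part~(c) identifies the source of the extra tolerance $\Lambda-\beta$: it comes from being able to tell how much substance a paper has. For centred Gaussian noise and margins of $c$ standard deviations, $\eta\le\exp(-c^2/2)$, so the bound in part~(d) decays at least as fast as $\exp(-c^2/4)$.

\section{Empirical implications}\label{sec:empirics}

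Suppose an analyst observes an author's effort $z$ at the journal and estimates the marginal endorsement values $g=V\nabla\Pi(z)$. The test in \citet[Theorem~1(b)]{bichler2026} compares $g_y/g_x$ with $L$ and so requires the cost parameters. The next result gives the best test available when only $A$, $B$, $\lambda$ and $\nu$ are known.

\begin{proposition}[A sharp test at the observed paper]\label{prop:test}
Fix $z$ with $y>0$ and $Q(z)>0$, and a vector $g$ with $g_x>0$. Consider the productive authors who satisfy Assumptions~\ref{ass:regular} and~\ref{ass:class} and have $\nabla C(z)=(A,B)+g$. If
\begin{equation}\label{eq:test}
1+\frac{g_y-\nu g_x}{B-\nu A}\le\Bigl(1+\frac{g_x}{A}\Bigr)^{N(z)},
\end{equation}
then all of them have $Q(z)>Q^P$. If~\eqref{eq:test} fails, some have $Q(z)>Q^P$ and others have $Q(z)<Q^P$. In both cases the examples can be chosen so that $z$ is the unique best response to a rule with marginal endorsement values $g$ at $z$.
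\end{proposition}

The test is implied by $g_y/g_x\le\Lambda(z)$ and is strictly weaker, because it also uses the level of $g_x$. When it fails, these observations do not determine the sign of the journal's effect.

The model also predicts where harm should appear. Take a linear index with $t>\beta$, and quadratic authors with $\rho/\chi=\nu$ and interior platform effort. By~\eqref{eq:reveal} and Theorem~\ref{thm:known}, among authors whose effort responds to the journal, output falls exactly for those with $Q^P/y^P<(t-\beta)/\alpha$. Both implications presume cardinal measures of substance and presentation, which ordinary review scores need not provide.

\section{Implications for review design}\label{sec:design}

\paragraph{Let the credit for presentation depend on the substance it presents.} Within our class of costs, a review form may reward clarity heavily in a substantial paper that is roughly written. In a thin and highly polished paper, its weight on presentation should fall to the market's weight $\beta$. Condition~\eqref{eq:R} gives the schedule between these cases.

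\paragraph{Measure displacement.} The schedule requires the market rewards, the output measure and a bound on how much substantive work polishing crowds out. It does not require tracking the price or quality of writing tools, as long as that bound and Assumption~\ref{ass:class}(ii) continue to hold.

\paragraph{Match curvature to the accuracy of review.} Accurate reading permits small margins in the shifted rule and hence more weight on presentation. An editor who can say nothing about reading errors should keep that weight at or below $\beta$.

\paragraph{Extensions.} Theorem~\ref{thm:main} describes the rules that do not reduce output. Which of them selects papers most accurately for a given population remains open. So does an exact description of the safe rules under a specified unbounded noise distribution.

\appendix
\section{Proofs}\label{app:proofs}

We use three consequences of Assumption~\ref{ass:regular}. On the closed quadrant, $C_x$ is strictly increasing in $x$ and non-decreasing in $y$. If $x^P>0$, then $g_x(\zeta(h))$ is strictly increasing in $h$. Finally, strict convexity gives $(g(z)-g(z'))\cdot(z-z')>0$ for $z\ne z'$, so
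\begin{equation}\label{eq:mono}
z\ne z',\quad g_x(z)=g_x(z')\quad\Longrightarrow\quad\bigl(g_y(z)-g_y(z')\bigr)(y-y')>0 .
\end{equation}
Note also that $\nabla U=-g$.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
(a) If $g_x(z)<0$, a small increase in $x$ raises $U$ and does not lower $\Pi$.

(b) Since $x^P>0$, we have $g_x(z^P)=0$. Suppose $y\le y^P$. Then $x\le x^P-\lambda(y^P-y)\le x^P$. If $x<x^P$, then $g_x(z)<g_x(x^P,y)\le0$. If $x=x^P$, then $y<y^P$ and $\lambda=0$, so $C_{xy}>0$ in the open quadrant and again $g_x(z)<0$. Both cases contradict the hypothesis, so $y>y^P$.

The point $\zeta(y)$ has the same presentation as $z$ and at least as much substance. Hence $g_x(\zeta(y^P))=0\le g_x(z)\le g_x(\zeta(y))$, and $g_x(\zeta(h))=g_x(z)$ for some $h\in[y^P,y]$. If $z\ne\zeta(h)$, then~\eqref{eq:mono} gives $h<y$ and $g_y(z)>g_y(\zeta(h))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
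Write $p(h)=g_x(\zeta(h))$ and $q(h)=g_y(\zeta(h))$. Both vanish at $y^P$, and $p'=C_{xy}+\lambda C_{xx}>0$ and $q'=C_{yy}+\lambda C_{xy}>0$.

\emph{Sufficiency in (a).} Let $z\ne z^P$ be a best response with $Q(z)\le Q^P$. By Lemma~\ref{lem:line}, $y>0$, so the direction $(t,-1)$ is feasible. It does not lower $\Pi$, hence $g_y\le tg_x$ at $z$. If $Q(z)<Q^P$, the lemma gives $g_y>q(h)\ge L_-p(h)=L_-g_x$, which is impossible for $t\le L_-$. If $Q(z)=Q^P$, then $z=\zeta(y)$ with $y>y^P$, so $L_-\le\ell(y)\le t$. This is impossible for $t<L_-$.

\emph{Sufficiency in (b).} Let $t\ge L_+$, so $L_+$ is finite. The derivative of the convex, superlinear function $-U(\zeta(h))$ is $\lambda p+q\le(\lambda+L_+)p$. Therefore $p(h)\to\infty$.

Let $z\ne z^P$ be a best response with $Q(z)\ge Q^P$. Then $x>0$: otherwise $Q(z)\ge Q^P$ would force $y<y^P$ and hence $g_x(z)<0$. The direction $(-t,1)$ is thus feasible and does not lower $\Pi$, so $g_y\ge tg_x$.

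Suppose $Q(z)>Q^P$, and choose $h\ge y^P$ with $p(h)=g_x(z)$. We have $h>y$, since $y\ge h$ would give $g_x(z)>p(y)\ge p(h)$. By~\eqref{eq:mono}, $g_y<q(h)\le L_+g_x\le tg_x$, a contradiction. If instead $Q(z)=Q^P$, Lemma~\ref{lem:line} gives $z=\zeta(y)$ with $y>y^P$. Then $t\le\ell(y)\le L_+$, which is impossible for $t>L_+$.

\emph{Necessity.} Fix $h>y^P$ with $\ell(h)\ne t$. Let $z$ be the unique maximiser of $U+p(h)(x+ty)$. Then $g_x(z)\ge p(h)>0$, with equality in the first inequality if $x>0$. The interior point $\zeta(h)$ uniquely maximises $U+p(h)x+q(h)y$, and it differs from $z$ because $q(h)\ne tp(h)$. Adding the two strict optimality inequalities gives $(t-\ell(h))(y-h)>0$.

If $t>\ell(h)$, then $y>h$. Were $Q(z)\ge Q^P$, we would have $x>0$ and $g_x(z)\ge p(y)>p(h)$, a contradiction. So $Q(z)<Q^P$. If $t<\ell(h)$, then $y<h$. Were $Q(z)\le Q^P$, Lemma~\ref{lem:line}(b) would give $g_x(z)\le p(y)<p(h)$, a contradiction. So $Q(z)>Q^P$.

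The point $z$ uniquely maximises $U$ over $\{z':x'+ty'\ge x+ty\}$. It is therefore the unique best response to the indicator of this set when $V>U(z^P)-U(z)$. An $h$ of the first kind exists if $t>L_-$, and one of the second kind exists if $t<L_+$.

(c) Here $p(h)=(\rho+\lambda\chi)(h-y^P)/\theta$ and $q(h)=(\kappa+\lambda\rho)(h-y^P)/\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Since $Q^P>0$, we have $x^P>0$, $C_x(z^P)=A$ and $C_y(z^P)\ge B$, and $\zeta(h)$ lies in the open quadrant for $h>y^P$. Put $b:=C_y/C_x-\nu$, so that $b(z^P)\ge\beta-\nu>0$.

Assumption~\ref{ass:class}(i) gives
\[
b_x=\frac{C_{xy}-\nu C_{xx}-b\,C_{xx}}{C_x}\le-\,b\,\frac{C_{xx}}{C_x},\qquad
\frac{d}{dh}C_x(\zeta(h))\le(\lambda+\nu)\,C_{xx}.
\]
Assumption~\ref{ass:class}(ii) gives $xb_x+yb_y\ge0$. At $\zeta(h)$, where $x=Q^P+\lambda h$ and $y=h$, this reads $h\,\frac{d}{dh}b(\zeta(h))\ge-Q^Pb_x$. Combining the three inequalities, wherever $b>0$,
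\begin{equation}\label{eq:ode}
\frac{d}{dh}\log b(\zeta(h))\ \ge\ \frac{Q^P}{(\lambda+\nu)\,h}\;\frac{d}{dh}\log C_x(\zeta(h))\ >\ 0 .
\end{equation}
So $b$ increases as long as it is positive. It therefore stays positive, and~\eqref{eq:ode} holds for all $h>y^P$.

By Lemma~\ref{lem:line}(b), $y>y^P\ge0$. Take $h\le y$ from that lemma. On the interval $(y^P,h)$ the coefficient in~\eqref{eq:ode} exceeds $Q^P/((\lambda+\nu)y)$. Integrating, and using $C_x(\zeta(h))=C_x(z)$,
\[
b(z)\ \ge\ b(\zeta(h))\ \ge\ (\beta-\nu)\Bigl(\frac{C_x(z)}{A}\Bigr)^{Q^P/((\lambda+\nu)y)} .
\]
The first inequality is strict unless $z=\zeta(h)$. In that case $h>y^P$ and the second is strict. Since $C_x(z)\ge A$ and $Q^P\ge Q(z)^+$, we obtain $b(z)>(\beta-\nu)(C_x(z)/A)^{N(z)-1}$. Multiplying by $C_x(z)/(B-\nu A)$ gives~\eqref{eq:key}.

Finally, $N\ge1$, so Bernoulli's inequality bounds the right side of~\eqref{eq:key} below by $1+Ng_x/A$. Hence $g_y>[\nu+(\beta-\nu)N]\,g_x=\Lambda g_x$.
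\end{proof}

\paragraph{A family of test authors.} The converse results share one construction. Fix $z$ with $y>0$ and $Q(z)>0$, a vector $g$ and a number $k>0$. Put
\[
n=x+\nu y,\qquad w=(\lambda+\nu)y,\qquad G_x=1+\frac{g_x}{A},\qquad G_y=1+\frac{g_y-\nu g_x}{B-\nu A},
\]
so that $Q(z)=n-w$ and $N(z)=n/w$. If $G_x,G_y>0$, the cost
\begin{equation}\label{eq:family}
C(z')=\frac{A\,G_x}{(k+1)\,n^k}\,(x'+\nu y')^{k+1}+\frac{(B-\nu A)\,G_y}{(k+1)\,y^k}\,(y')^{k+1}
\end{equation}
satisfies Assumptions~\ref{ass:regular} and~\ref{ass:class} and has $\nabla C(z)=(A,B)+g$. The first-order conditions on the platform give $x^P+\nu y^P=nG_x^{-1/k}$ and $y^P=yG_y^{-1/k}$, hence
\begin{equation}\label{eq:QP}
Q^P=n\,G_x^{-1/k}-w\,G_y^{-1/k}.
\end{equation}
Whenever the right side is positive, this solution is interior and is the platform effort of a productive author.

For $k=1$ the author is quadratic with $\rho/\chi=\nu$. If also $g=V\xi$ for a fixed vector $\xi$, then $z^P\to z$ as $V\downarrow0$, and expanding~\eqref{eq:QP} gives
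\begin{equation}\label{eq:expand}
Q(z)-Q^P=\frac{V\,w}{B-\nu A}\bigl(\Lambda(z)\,\xi_x-\xi_y\bigr)+O(V^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose $z\ne z^P$ is a best response with $Q(z)\le Q^P$. Lemmas~\ref{lem:line}(a) and~\ref{lem:key} give $y>0$ and $g_y>\Lambda(z)g_x$. Move from $z$ along its level curve of $I$, lowering $y$ at unit speed. Substance increases, so the path is feasible. Its initial velocity is $(\Lambda(z),-1)$, so $U$ initially increases at the rate $g_y-\Lambda(z)g_x>0$. By~\eqref{eq:R}, $\Pi$ does not fall. This contradicts optimality.

(b) \emph{Step 1: a violation with positive output.} Let $I(z_1)=I(z_2)$, $0<y_2<y_1$, $Q(z_1)\ge0$ and $\Pi(z_1)>\Pi(z_2)$. Increase $x_1$ slightly, and increase $x_2$ so that the two indices remain equal. Monotonicity in $x$ at $z_1$ and upper semicontinuity at $z_2$ preserve the strict inequality. We may therefore assume $Q(z_1)>0$.

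\emph{Step 2: touching the rule from above.} Use $(i,y)=(I(z),y)$ as coordinates. They map $\{y>0,\ Q>0\}$ smoothly, with smooth inverse, onto $\{0<y<i\}$. Let $i_0=I(z_1)$ and $3\delta=\Pi(z_1)-\Pi(z_2)\in(0,1]$. Choose $y_3\in(y_1,i_0)$. Let $\varphi(y)=\delta\exp(c(y-y_1))$, with $c>0$ so large that $\varphi(y_3)\ge\varphi(y_1)+2$. Then $\varphi'>0$ and $\varphi(y_2)>\varphi(y_1)-\delta$. By upper semicontinuity, choose $a\in(0,i_0-y_3)$ such that $\Pi\le\Pi(z_2)+\delta$ on the segment $|i-i_0|\le a$, $y=y_2$. Put
\[
\Psi:=\frac{2(i-i_0)^2}{a^2}+\varphi(y).
\]
The function $\Pi-\Psi$ attains a maximum on the rectangle $[i_0-a,i_0+a]\times[y_2,y_3]$. Its value at $z_1$ is $\Pi(z_1)-\varphi(y_1)\ge-\varphi(y_1)$. On the boundary it is at most
\[
\begin{array}{ll}
\Pi(z_1)-\delta-\varphi(y_1) & \text{where } y=y_2,\\
-1-\varphi(y_1) & \text{where } y=y_3,\\
-1+\delta-\varphi(y_1) & \text{where } |i-i_0|=a .
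\end{array}
\]
Each of these bounds is below the value at $z_1$. So the maximum is attained at an interior point $z$, which has $y>0$ and $Q(z)>0$.

Let $\xi$ be the gradient of $\Psi$ at $z$ in the original coordinates. It is a multiple of $\nabla I(z)$ plus $(0,\varphi'(y))$, so
\[
\xi_y-\Lambda(z)\,\xi_x=\varphi'(y)>0 .
\]
Near $z$ we have $\Pi(z')-\Pi(z)\le\Psi(z')-\Psi(z)$, and $\Psi$ is smooth. Because $\Pi$ is bounded, there is thus a constant $M$ with
\begin{equation}\label{eq:prox}
\Pi(z')\le\Pi(z)+\xi\cdot(z'-z)+M|z'-z|^2\qquad\text{for all }z'\in\mathbb R_+^2 .
\end{equation}

\emph{Step 3: an author who is made worse.} Take the cost~\eqref{eq:family} with $k=1$ and $g=V\xi$. Its Hessian is constant in $z'$ and converges to a positive definite matrix as $V\downarrow0$. For some $\mu>0$ and all small $V$, therefore,
\[
U(z')\le U(z)-V\xi\cdot(z'-z)-\mu|z'-z|^2 .
\]
Adding $V$ times~\eqref{eq:prox} shows that $z$ is the unique best response once $VM<\mu$. For small $V$ the author is productive with interior platform effort, and~\eqref{eq:expand} gives $Q(z)<Q^P$.

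(c) If $\lambda=0$, every paper has $Q\ge0$, so (a) and (b) give the equivalence. If $\lambda>0$, part~(b) shows that a safe upper semicontinuous rule satisfies~\eqref{eq:R} on $\{Q\ge0\}$. For a pair on opposite sides of $\{Q=0\}$, compare each paper with the point at which their level curve meets that ray. Hence~\eqref{eq:R} on both regions implies~\eqref{eq:R} everywhere.

(d) The formula for $z^P$ gives $Q^P/y^P=(\rho+\lambda\chi)(L-\beta)/(\chi\beta-\rho)$, which is~\eqref{eq:reveal}. Set $\rho/\chi=\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rational}]
At the interior optimum $z$ we have $g=S(1,t)$, so $z\ne z^P$. Self-consistency gives $t>0$ and $\Lambda(z)=\beta+\alpha r/t$. Thus $t\le\Lambda(z)$ exactly when $t\le\bar t$, and in that case Lemma~\ref{lem:key} rules out $Q(z)\le Q^P$.

If $t>\bar t$, take $z=(r,t)$ and the cost~\eqref{eq:family} with $k=1$ and $g=S(1,t)$. This author chooses $z$, and authors who differ from her only in $\theta$ choose multiples of $z$. So $t$ is self-consistent. Since $t>\Lambda(z)$, equation~\eqref{eq:expand} shows that substance falls for small $S$.
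\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
A function that is non-decreasing in $x$ and satisfies~\eqref{eq:R} has the following property:
\begin{equation}\label{eq:order}
\text{its value at $z'$ is at least its value at $z$ if } 0<y'\le y\text{ and } I(z')\ge I(z).
\end{equation}
To see this, follow the level curve of $z$ down to height $y'$ and then increase $x$.

(a) Fix $\sigma=(\sigma_x,\sigma_y)$ with $\sigma_x\le0\le\sigma_y$. By~\eqref{eq:Lambda}, $\Lambda(z+\sigma)\le\Lambda(z)$. As $z$ moves along a level curve of $I$ with velocity $(\Lambda(z),-1)$, the value $I(z+\sigma)$ changes at the rate $I_x(z+\sigma)\,[\Lambda(z)-\Lambda(z+\sigma)]\ge0$. By~\eqref{eq:order}, $z\mapsto F(z+\sigma)$ satisfies~\eqref{eq:R}. It is also non-decreasing in $x$. Both properties survive taking the expectation over $\sigma=(\varepsilon-\bar\varepsilon,\ u+\bar u)$. Now apply Theorem~\ref{thm:main}(a).

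(b) Let $m_0=m(x+e,y+f)$. Choose $e'$ and $f'$ of signs opposite to $e$ and $f$, with $|e'|\le|e|$ and $|f'|\le|f|$. Since $m_s>0$, we have $m(x+e',y+f)\ne m_0$, and we can choose $e'$ so that $m(x+e',y+f')\ne m_0$ as well. Also $m(x+e,y+f')\ne m_0$, because $m$ is non-decreasing in $\tilde y$ with a positive derivative at $z+(e,f)$.

Let $\varepsilon\in\{e,e'\}$ and $u\in\{f,f'\}$ be independent with mean zero. Take a smooth non-decreasing $\phi$ with $\phi'(m_0)>0$ and $\phi'=0$ at the other three scores. The resulting rule is continuously differentiable, and $\nabla\Pi(z)$ is a positive multiple of $\nabla m(z+(e,f))$. So $\Pi_y>\Lambda\Pi_x$ at $z$, and~\eqref{eq:R} fails near $z$. Theorem~\ref{thm:main}(b) shows that the rule is unsafe.

(c) If $m_{\tilde y}\le\beta m_s$ everywhere, every rule based on $m$ has weight at most $\beta$. Since $\Lambda\ge\beta$, it satisfies~\eqref{eq:R}. Conversely, suppose $m_{\tilde y}/m_s>\beta$ at some signal. Take $z=(\lambda y+c,\,y)$ with $c\in\{1,2\}$ and $y$ large. Then $\Lambda(z)=\beta+\alpha c/y$ is below that ratio, and $c$ can be chosen so that the signal differs from $z$ in both coordinates. Apply part~(b).

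(d) Split the expectation according to whether the noise respects the margins. This gives $\Pi=\Pi_0+\Pi_1$, where $0\le\Pi_1\le\eta$ and, as in~(a), $\Pi_0$ is non-decreasing in $x$ and satisfies~\eqref{eq:R}. Let $z$ be a best response with $\Delta:=Q^P-Q(z)>0$. Put
\[
K=\begin{pmatrix}\chi&\rho\\ \rho&\kappa\end{pmatrix},\qquad
v=K^{-1}\begin{pmatrix}1\\-\lambda\end{pmatrix}=\frac{\rho+\lambda\chi}{D}\begin{pmatrix}L\\-1\end{pmatrix},\qquad
\Gamma=Q(v)=\frac{\kappa+2\lambda\rho+\lambda^2\chi}{D},
\]
and let $z'=z+(\Delta/\Gamma)v$, so that $Q(z')=Q^P$.

Along the segment from $z$ to $z'$, both $x$ and $g_x$ increase, and $Q\le Q^P$. By Lemma~\ref{lem:line}, $y\ge y^P>0$ as long as the segment stays in the quadrant, so by continuity it never leaves. On the segment we thus have $\Lambda\le\Lambda(z^P)\le L$, where the second inequality follows from~\eqref{eq:reveal} and $\rho/\chi\le\nu$. Hence $I$ does not decrease along it, and $\Pi_0(z')\ge\Pi_0(z)$ by~\eqref{eq:order}. Optimality of $z$ now gives $U(z')-U(z)\le V\eta$.

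On the other hand, $U(z)=U(z^P)-(z-z^P)^\top K(z-z^P)/(2\theta)$. Moreover $(z'-z^P)^\top Kv=0$ and $v^\top Kv=\Gamma$. Therefore $U(z')-U(z)=\Delta^2/(2\theta\Gamma)$, and $\Delta^2\le2\theta V\eta\,\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
A productive author has $g_x(z^P)=0$, so $z\ne z^P$. If~\eqref{eq:test} holds, Lemma~\ref{lem:key} gives $Q(z)>Q^P$.

If it fails, then $G_y>G_x^{n/w}>G_x>1$. Since $n>w$, the right side of~\eqref{eq:QP} is positive for every $k>0$, so all the authors~\eqref{eq:family} are productive. As $k\downarrow0$, $Q^P\to0<Q(z)$. As $k\to\infty$,
\[
k\,\bigl(Q(z)-Q^P\bigr)\to n\log G_x-w\log G_y<0 .
\]
Both signs therefore occur.

For any of these authors, take $V>2(U(z^P)-U(z))$ and let $\Pi(z')$ be $\frac12+g\cdot(z'-z)/V$ truncated to $[0,1]$. Where $\Pi>0$, the payoff is at most $U(z')+V/2+g\cdot(z'-z)$. This function is uniquely maximised at $z$, where it equals the payoff. Where $\Pi=0$, the payoff is at most $U(z^P)<U(z)+V/2$. So $z$ is the unique best response.
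\end{proof}

\section{Extensions}\label{app:ext}

\subsection{The role of the two restrictions on costs}

\begin{proposition}[Dropping either restriction]\label{prop:drop}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Drop Assumption~\ref{ass:class}(i) from the definition of safety. Rules of weight at most $\beta$ remain safe, and a continuously differentiable safe rule has $\Pi_y\le\beta\,\Pi_x$ wherever $y>0$ and $Q>0$.
\item Drop Assumption~\ref{ass:class}(ii) instead. Rules of weight at most $0$ remain safe, and a twice continuously differentiable safe rule has $\Pi_y\le0$ wherever $y>0$ and $Q>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $b=C_y/C_x$ and consider a point $\zeta(h)$ with $h>y^P$. If $bC_{xx}>C_{xy}$, then $b_x<0$, and Assumption~\ref{ass:class}(ii) gives $h\,db/dh\ge-Q^Pb_x>0$. Otherwise $b\le C_{xy}/C_{xx}$, and
\[
C_x\,\frac{db}{dh}=C_{yy}+\lambda C_{xy}-b\,(C_{xy}+\lambda C_{xx})\ge C_{yy}-\frac{C_{xy}^2}{C_{xx}}>0 .
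\]
So $b>\beta$ for $h>y^P$. By Lemma~\ref{lem:line}, a best response $z\ne z^P$ with $Q(z)\le Q^P$ would have $y>0$ and $g_y>\beta g_x$. The direction $(\beta,-1)$ would then improve on it. For necessity, apply Theorem~\ref{thm:main}(b) and let $\nu\uparrow\beta$.

(b) We have $g_y(z^P)\ge0$, and $g_y$ increases strictly along $\zeta$. By Lemma~\ref{lem:line}, a best response $z\ne z^P$ with $Q(z)\le Q^P$ would have $y>0$ and $g_y>0$, and reducing $y$ would improve on it.

Conversely, let $\xi=\nabla\Pi(z)$ have $\xi_y>0$ at a point with $y>0$ and $Q(z)>0$. Choose $\nu'\in(0,\nu]$ with $\xi_y>\nu'\xi_x$. Consider the cost
\[
\tfrac12c_0(x'+\nu'y')^2+\tfrac12c_1(y')^2+c_2y',
\]
where $c_0=(A+V\xi_x)/(x+\nu'y)$ and $c_2$ is set so that $\nabla C(z)=(A,B)+V\xi$. It satisfies Assumptions~\ref{ass:regular} and~\ref{ass:class}(i). For fixed $c_1>0$ and small $V$, the author is productive, and $z$ is her unique best response as in Step~3 of the proof of Theorem~\ref{thm:main}(b). Her first-order conditions give
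\[
Q(z)-Q^P=V\Bigl[\frac{\xi_x}{c_0}-\frac{(\lambda+\nu')(\xi_y-\nu'\xi_x)}{c_1}\Bigr],
\]
which is negative if $c_1$ was chosen small enough.
\end{proof}

\subsection{Several kinds of presentation}

Prose, figures and formatting may become cheap at different rates. Let $y\in\mathbb R_+^d$ and $Q=x-\sum_j\lambda_jy_j$ with $\lambda_j\ge0$. Let
\[
U=Ax+\sum_jB_jy_j-c_0\,n^{k+1}-\sum_jc_j\,y_j^{k+1},\qquad n:=x+\sum_j\nu_jy_j .
\]
The journal knows $A>0$, the $B_j$ and the $\nu_j>0$, and $b_j:=B_j-\nu_jA>0$. It does not know $k>0$ or $c_0,\dots,c_d>0$. Put $w_j=(\lambda_j+\nu_j)y_j$ and $W=\sum_jw_j$, so that $Q=n-W$.

\begin{proposition}[One inequality for all margins]
Let $\Pi:\mathbb R_+^{d+1}\to[0,1]$ be twice continuously differentiable with $\Pi_x\ge0$. If
\begin{equation}\label{eq:multi}
\sum_j\frac{w_j}{b_j}\,\bigl(\Pi_{y_j}-\nu_j\Pi_x\bigr)\le\frac nA\,\Pi_x
\end{equation}
holds everywhere, no productive author in this family lowers her output at any stake. If~\eqref{eq:multi} fails at an interior point with $Q>0$, some productive author with $k=1$ does.
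\end{proposition}

\begin{proof}
A productive author has $x^P>0$, and $b_j>0$ then gives $y_j^P>0$. Her first-order conditions give $\partial U/\partial n=A[1-(n/n^P)^k]$ and, at fixed $n$, $\partial U/\partial y_j=b_j[1-(w_j/w_j^P)^k]$.

Let $z$ be a best response with $Q(z)<Q^P$. As in Lemma~\ref{lem:line}(a), $\Delta:=n-n^P\ge0$, and therefore $W-W^P>\Delta$. Consider the direction in which $n$ rises at the rate $n/A$ and each $y_j$ falls at the rate $w_j/b_j$. It is feasible, and by~\eqref{eq:multi} the derivative of $\Pi$ along it is non-negative. With the convex function $\psi(a)=(1+a)^{k+1}-(1+a)$ on $[-1,\infty)$, the derivative of $U$ along it is
\[
\sum_jw_j^P\,\psi\Bigl(\frac{w_j-w_j^P}{w_j^P}\Bigr)-n^P\psi\Bigl(\frac{\Delta}{n^P}\Bigr)
\ \ge\ W^P\psi\Bigl(\frac{W-W^P}{W^P}\Bigr)-n^P\psi\Bigl(\frac{\Delta}{n^P}\Bigr)\ >\ 0 .
\]
The first step is Jensen's inequality. The second holds because $\psi$ is strictly increasing on $[0,\infty)$, the map $c\mapsto c\,\psi(\Delta/c)$ is non-increasing, and $W^P<n^P$. This contradicts optimality.

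If~\eqref{eq:multi} fails at an interior $z$ with $Q(z)>0$, take $k=1$ and choose $c_0,\dots,c_d$ so that $\nabla U(z)=-V\nabla\Pi(z)$. For small $V$ these coefficients are positive and the author is productive. As in Step~3 of the proof of Theorem~\ref{thm:main}(b), $z$ is her unique best response. Finally,
\[
Q(z)-Q^P=V\Bigl[\frac nA\,\Pi_x-\sum_j\frac{w_j}{b_j}\bigl(\Pi_{y_j}-\nu_j\Pi_x\bigr)\Bigr]+O(V^2)<0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Alon et~al.(2020)]{alon2020} Alon, T., M. Dobson, A.~D. Procaccia, I. Talgam-Cohen and J. Tucker-Foltz (2020). Multiagent evaluation mechanisms. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 34.
\bibitem[Antic and Georgiadis(2022)]{antic2022} Antic, N. and G. Georgiadis (2022). Robust contracts: A revealed preference approach. Working paper.
\bibitem[Baker(2002)]{baker2002} Baker, G. (2002). Distortion and risk in optimal incentive contracts. \emph{Journal of Human Resources} 37, 728--751.
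\bibitem[Ball(2025)]{ball2025} Ball, I. (2025). Scoring strategic agents. \emph{American Economic Journal: Microeconomics} 17(1).
\bibitem[Bichler and Gopal(2026)]{bichler2026} Bichler, M. and R.~D. Gopal (2026). Certification under cheap generation: What journals certify when GenAI makes papers cheap. arXiv:2611.38915.
\bibitem[Carroll(2015)]{carroll2015} Carroll, G. (2015). Robustness and linear contracts. \emph{American Economic Review} 105, 536--563.
\bibitem[Clarke et~al.(1998)]{clarke1998} Clarke, F.~H., Yu.~S. Ledyaev, R.~J. Stern and P.~R. Wolenski (1998). \emph{Nonsmooth Analysis and Control Theory}. Springer.
\bibitem[Ederer et~al.(2018)]{ederer2018} Ederer, F., R. Holden and M. Meyer (2018). Gaming and strategic opacity in incentive provision. \emph{RAND Journal of Economics} 49, 819--854.
\bibitem[Ellison(2002)]{ellison2002} Ellison, G. (2002). Evolving standards for academic publishing: A $q$--$r$ theory. \emph{Journal of Political Economy} 110, 994--1034.
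\bibitem[Feld et~al.(2024)]{feld2024} Feld, J., C. Lines and L. Ross (2024). Writing matters. \emph{Journal of Economic Behavior \& Organization} 217, 378--397.
\bibitem[Feltham and Xie(1994)]{feltham1994} Feltham, G.~A. and J. Xie (1994). Performance measure congruity and diversity in multi-task principal/agent relations. \emph{The Accounting Review} 69, 429--453.
\bibitem[Frankel and Kartik(2022)]{frankel2022} Frankel, A. and N. Kartik (2022). Improving information from manipulable data. \emph{Journal of the European Economic Association} 20, 79--115.
\bibitem[Hakobyan(2026)]{hakobyan2026} Hakobyan, Z. (2026). Buying the right to monitor: Editorial design in AI-assisted peer review. arXiv:2604.23645.
\bibitem[Holmstr\"om and Milgrom(1991)]{holmstrom1991} Holmstr\"om, B. and P. Milgrom (1991). Multitask principal--agent analyses: Incentive contracts, asset ownership, and job design. \emph{Journal of Law, Economics, and Organization} 7, 24--52.
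\bibitem[Kleinberg and Raghavan(2020)]{kleinberg2020} Kleinberg, J. and M. Raghavan (2020). How do classifiers induce agents to invest effort strategically? \emph{ACM Transactions on Economics and Computation} 8(4).
\bibitem[Lam(2026)]{lam2026} Lam, W.-L. (2026). Capping untrusted evidence: Optimal scoring when some agents manipulate freely. arXiv:2612.49302.
\bibitem[Zuo(2026)]{zuo2026} Zuo, S. (2026). Distributional robustness of linear contracts. arXiv:2604.24732.
\end{thebibliography}

\end{document}
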